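# Low-order outcomes and lower-order estimators: sharp bias–variance trade-offs for clustered experiments under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichhorn, Khan, Ugander and Yu bound the bias and variance of the pseudoinverse estimator of the total treatment effect under Bernoulli graph cluster randomization. With interactions of order $\beta$, their variance bound grows like $C^{\beta+1}$, where $C$ is the number of clusters that influence a unit. We make three contributions for the same design, with treatment probability $p\le 1/2$. First, we give an explicit estimator that lowers the exponent to $\frac{1-p}{1+p}\beta+o(\beta)$, about $\beta/3$ in a balanced experiment. Its bias bound exceeds theirs by an arbitrarily small fixed multiple of the $\ell_1$ norm of the coefficients. Second, for any bounds on the higher-order coefficients, we determine the minimax risk on worst-case networks up to a universal constant. Third, we evaluate this risk for $\beta$-order models and for geometrically decaying interactions. The new exponent is optimal among all estimators, and no choice of order lets the pseudoinverse estimator attain it.

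## 1 Introduction

In a network experiment, one unit's treatment can change the outcomes of its neighbors. Few units then experience anything close to global treatment or global control, so the contrast between these policies must be extrapolated. Cluster randomization shortens the extrapolation, and a low-order outcome model constrains it.

Eichhorn, Khan, Ugander and Yu [1] combine the two. Suppose clusters are treated independently with probability $p\le 1/2$ and outcomes are bounded by $B$. Their main theorem states that the order-$\beta$ pseudoinverse estimator satisfies

$$
|\text{bias}|\le \frac1n\sum_{i=1}^n\|\mathbf c_i^{>\beta}\|_1,\qquad 
\operatorname{var}\le \frac{2B^2CNd_{\max}}{n}\min\Big\{p^{-C},\Big(\frac Cp\Big)^{\beta}\Big\}. \tag{1}
$$

Here $\mathbf c_i^{>\beta}$ lists unit $i$'s interaction coefficients of order above $\beta$. The parameters $N$, $d_{\max}$ and $C$ bound the cluster sizes, the in- and out-degrees, and the number of clusters meeting a neighborhood.

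The dominant cost in (1) is $C^\beta$. We ask whether it must be paid, and what the best error is under the hypotheses that appear in (1).

### 1.1 Summary of Results

Let $D\le Nd_{\max}$ be the largest number of units influenced by one cluster, and put

$$q=1-p,\qquad \alpha=\frac{1-p}{1+p}.$$

**A smaller exponent.** Interactions of order $\beta$ can be captured by weights of degree about $\alpha\beta$.

**Theorem 1** (Propositions 1 and 2 combined). *Let $\beta\ge1$ be an integer, let $\eta\in(0,1)$, and set*

$$\ell=\min\Big\{\beta,\ C,\ \Big\lceil \alpha\beta+2\sqrt{\beta\log(4\beta/\eta)}\Big\rceil\Big\}.$$

*For every network, every clustering and all outcomes bounded by $B$, the estimator of Section 3.3 satisfies*

$$
\big|\mathbb E[\widehat{\mathrm{TTE}}_{\beta,\eta}]-\mathrm{TTE}\big|\le\frac1n\sum_{i=1}^n\Big(\|\mathbf c_i^{>\beta}\|_1+\eta\|\mathbf c_i\|_1\Big),
$$

$$
\operatorname{var}(\widehat{\mathrm{TTE}}_{\beta,\eta})\le\frac{2B^2D}{n}\min\Big\{p^{-C},\ \Big(\frac Cp\Big)^\beta,\ 18\Big(\frac{7C}{p\ell}\Big)^{\ell}\Big\}.
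$$

The variance bound always improves on (1) by at least a factor of $C$, for a standard reason (Lemma 1). The main gain is the last term, since $\ell\le\alpha\beta+o(\beta)$ whenever $\log(1/\eta)=o(\beta)$. If each unit's effects share a sign, then $\|\mathbf c_i\|_1\le 3B$, so the extra bias is at most $3\eta B$. In general, $\|\mathbf c_i\|_1$ cannot be replaced by $B$ (Remark 1).

**Minimax risk.** For arbitrary bounds on the tails $\|\mathbf c_i^{>k}\|_1$, Theorem 2 gives the minimax root-mean-squared error (RMSE) on worst-case networks within a factor of 66. It also gives finite-sample confidence intervals with a matching lower bound.

**Sharp rates.** Consider $\beta$-order models with bounded coefficient norm, and write $n/D=(C/\beta)^{\theta\beta}$. Theorem 3 shows that every estimator has error of order $B$ when $\theta<\alpha$. When $\alpha<\theta<1$, the minimax RMSE is $Be^{-\beta I(\theta)+o(\beta)}$ for an explicit function $I$. This holds, in particular, on every regular graph under unit randomization. Theorem 4 gives the sharp rate when interactions decay geometrically, and shows that all pseudoinverse estimators miss it.

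### 1.2 Related Work

**Low-order models.** Under unit randomization, the pseudoinverse estimator is the SNIPE estimator of Cortez-Rodriguez, Eichhorn and Yu [2]. They assume a bound on $\|\mathbf c_i\|_1$, as we do in Theorem 3. Their variance bound scales as $d_{\max}^{\beta+2}/n$, while their minimax lower bound, of order $1/(np^\beta)$, does not grow with the degree. We know of no earlier bound for these designs whose exponent is a fraction of $\beta$.

**Minimax theory under interference.** Kandiros, Harshaw and Sävje [3] and Karwa and Airoldi [4] study minimax risk under exposure mappings, without a low-order model. Delarue and Lobel [5] optimize over weights that depend only on a unit's own treatment. An experimenter who is free to change the design can avoid exponential costs with the conflict graph design [6]. Our results, like (1), concern Bernoulli cluster randomization.

**Linear functionals and approximation.** Describing minimax risk by a modulus of continuity is due to Donoho and Liu [7]; see also Polyanskiy and Wu [8]. Bounding such a modulus by complex analysis is familiar from population recovery [9, 10]. Our estimator adapts Lanczos's economization of power series to the discrete Laguerre basis. The constant $1/\alpha$ appears in Bernstein inequalities for rational functions [11]. Parts (b) and (c) of Lemma 4 reduce to the classical potential theory of Lorentz's incomplete polynomials [12, 13], and we include the arguments we need.

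## 2 Set-up and Notation

### 2.1 Outcomes and Estimand

Each unit $i\in[n]$ has an in-neighborhood $\mathcal N_i\ni i$ in a known directed graph. Its outcome is a fixed function of the treatments $\mathbf z\in\{0,1\}^n$:

$$Y_i(\mathbf z)=\sum_{S\subseteq\mathcal N_i}c_{i,S}\prod_{j\in S}z_j,\qquad |Y_i(\mathbf z)|\le B.$$

Write $\|\mathbf c_i\|_1=\sum_S|c_{i,S}|$ and $\|\mathbf c_i^{>k}\|_1=\sum_{|S|>k}|c_{i,S}|$. The estimand is

$$\mathrm{TTE}=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$

### 2.2 Experimental Design

An *instance* is a graph together with a partition of its units into clusters. Each cluster $c$ draws an independent $w_c\sim\mathrm{Bern}(p)$, with $0<p\le1/2$, and its units receive that treatment. Let $\mathcal C(S)$ be the set of clusters meeting $S$, and put

$$A_i=\mathcal C(\mathcal N_i),\qquad C=\max_i|A_i|,\qquad D=\max_c\#\{i:c\in A_i\}.$$

An instance is *regular* if $|A_i|=C$ for all $i$. For $C\le D\le n$, the *clique instance* consists of $\lfloor n/D\rfloor$ disjoint cliques of $D$ units, each split into $C$ nonempty clusters. Any remaining units are isolated singleton clusters. The cliques contain at least half of the units.

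## 3 The Estimator

### 3.1 Filters

A *filter* is a finite real sequence $a=(a_0,a_1,\dots)$. Its *order* is the last index with $a_j\ne0$. It defines the estimator

$$
\widehat T_a=\frac1n\sum_iY_i(\mathbf z)W_i,\qquad W_i=\sum_ja_j\phi_{i,j},\qquad \phi_{i,j}=\sum_{U\subseteq A_i,\,|U|=j}\ \prod_{c\in U}\frac{w_c-p}{pq}.
$$

Its *multiplier* $m$ and *size* $\sigma$ are given by

$$m(k)=\sum_ja_j\binom kjp^{k-j},\qquad \sigma^2=\sum_ja_j^2\binom Cj(pq)^{-j}.$$

Equivalently, the multiplier has generating function

$$\sum_{k\ge0}m(k)t^k=\sum_ja_j\frac{t^j}{(1-pt)^{j+1}}. \tag{2}$$

**Lemma 1.** *Every filter satisfies $\mathbb E W_i^2\le\sigma^2$ and*

$$\mathbb E\widehat T_a-\mathrm{TTE}=\frac1n\sum_i\sum_Sc_{i,S}\big(m(|\mathcal C(S)|)-\mathbb I(S\ne\varnothing)\big),\qquad \operatorname{var}(\widehat T_a)\le\frac{B^2D}{n}\sigma^2.$$

*Proof.* For sets of clusters $U$ and $V$, independence gives

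$$\mathbb E\Big[\prod_{c\in V}w_c\prod_{c\in U}\frac{w_c-p}{pq}\Big]=\mathbb I(U\subseteq V)\,p^{|V|-|U|}.$$

Hence $\mathbb E[W_i\prod_{c\in V}w_c]=m(|V|)$ for $V\subseteq A_i$, which proves the bias formula.

The products $\prod_{c\in U}(w_c-p)/\sqrt{pq}$ form an orthonormal basis, so $\mathbb EW_i^2\le\sigma^2$. We now use the variance drop argument [14]. Let $\widehat X_i(U)$ be the coefficients of $X_i=Y_iW_i$ in this basis. They vanish unless $U\subseteq A_i$, and a nonempty $U$ lies in at most $D$ of the sets $A_i$. By Cauchy–Schwarz,

$$\operatorname{var}\Big(\sum_iX_i\Big)=\sum_{U\neq\varnothing}\Big(\sum_i\widehat X_i(U)\Big)^2\le D\sum_i\mathbb EX_i^2\le DnB^2\sigma^2.\qquad\square$$

### 3.2 Relationship to the Pseudoinverse Estimator

By [1, Lemma 2], the order-$\beta$ pseudoinverse estimator is the filter with $a_j=q^j-(-p)^j$ for $j\le\beta$ and $a_j=0$ afterwards. The following facts are essentially contained in [1].

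**Lemma 2.** *This filter has $m(0)=0$ and, for $k\ge1$,*

$$1-m(k)=\sum_{j>\beta}\big(q^j-(-p)^j\big)\binom kjp^{k-j}\in[0,1]. \tag{3}$$

*With $\ell_0=\min\{\beta,C\}$, its size satisfies $\sigma^2\le2\min\{p^{-C},(C/p)^\beta,(eC/(p\ell_0))^{\ell_0}\}$.*

*Proof.* The summands in (3) are nonnegative because $p\le q$. Over all $j\ge0$ they add to $1$, which proves (3).

Extending the sum for $\sigma^2$ to all $j$ gives $p^{-C}+q^{-C}\le 2p^{-C}$. Also $a_0=0$, and $a_j^2\le(q^j+p^j)^2\le2q^j$ for $j\ge1$. Thus $\sigma^2\le2p^{-\ell_0}\sum_{j=1}^{\ell_0}\binom Cj$. The last sum is at most both $C^\beta$ and $(eC/\ell_0)^{\ell_0}$. $\square$

Simply lowering the order of this estimator cannot reach $\alpha\beta$. By (3), at order $\ell$ its error $1-m(\beta)$ is at least the probability that $\mathrm{Bin}(\beta,q)$ is odd and exceeds $\ell$. This tends to $1/2$ if $\beta\to\infty$ with $\limsup\ell/\beta<q$, and $q>\alpha$.

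### 3.3 Deriving the Truncated Filter

Give power series the $\ell_2$ inner product of their coefficients, which equals the $L^2$ inner product on the unit circle. Define

$$b(t)=\frac{t-p}{1-pt},\qquad g_s(t)=\frac{b(t)^s}{1-pt}\quad(s\ge0).$$

The $g_s$ are the discrete Laguerre functions. They are orthogonal with squared norm $1/(1-p^2)$, because $|b|=1$ on the circle and pairing with $1/(1-pt)$ evaluates a series at $p$. Direct calculation gives

$$p+b=\frac{(1-p^2)t}{1-pt},\qquad 1+pb=\frac{1-p^2}{1-pt},\qquad 1-b=\frac{(1+p)(1-t)}{1-pt}. \tag{4}$$

By (2) and the first identity, $g_s$ generates the multiplier of the order-$s$ filter

$$a^{(s)}_j=\binom sj(-p)^{s-j}(1-p^2)^j. \tag{5}$$

Set $\Lambda=\log(4\beta/\eta)$, $x=\sqrt{\beta\Lambda}$ and $K=\min\{\beta+1,\lceil q\beta+x\rceil\}$. Our target multiplier is the smooth cutoff

$$\mu(0)=0,\qquad\mu(k)=\Pr\big(\mathrm{Bin}(k,q)<K\big)\quad(k\ge1).$$

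With $\psi=qt/(1-pt)$, its generating function is

$$\sum_k\mu(k)t^k=\sum_{j<K}\frac{\psi^j}{1-pt}-1=\frac{1-\psi^K}{1-t}-1.$$

The key observation is that $\psi=(p+b)/(1+p)$. Therefore $\psi^K=\mathbb E[b^J]$ for $J\sim\mathrm{Bin}(K,\frac1{1+p})$, and $1-\psi^K=(1-b)\sum_s\Pr(J>s)b^s$. The last two identities in (4) now give

$$\sum_k\mu(k)t^k=\sum_{s\ge0}h_sg_s(t),\qquad h_s=(1+p)\Pr(J>s)-(1-p^2)(-p)^s. \tag{6}$$

Since $J$ concentrates near $K/(1+p)\approx\alpha\beta$, later terms barely affect the bias, although they dominate the variance. We discard them. The *truncated filter* is $\sum_{s\le\ell}h_sa^{(s)}$.

If $\ell=\min\{\beta,C\}$, let $\widehat{\mathrm{TTE}}_{\beta,\eta}$ be the order-$\beta$ pseudoinverse estimator. Otherwise, use whichever of the pseudoinverse and truncated filters has smaller size. This choice does not depend on the data.

## 4 Bias

**Proposition 1.** *The bias bound in Theorem 1 holds.*

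*Proof.* Since $|\mathcal C(S)|\le|S|$, by Lemma 1 it suffices to show

$$|m(k)-\mathbb I(k\ge1)|\le\eta+\mathbb I(k>\beta)\quad\text{for all }k\ge0. \tag{7}$$

For the pseudoinverse filter this follows from Lemma 2. The truncated filter is used only when $\alpha\beta+2x\le\ell<\beta$. In that case $x<\beta/2$, so $\Lambda=x^2/\beta\le x/2$ and $p^{\ell+1}\le2^{-4\Lambda}\le e^{-\Lambda}$.

We have $\mathbb EJ\le\alpha\beta+x+1$, so every $s>\ell$ satisfies $s\ge\mathbb EJ+x$. As $K\le2\beta$, Hoeffding's inequality gives $\Pr(J>s)\le e^{-2x^2/K}\le e^{-\Lambda}$. This probability vanishes for $s>\beta$.

Each coefficient of a series is bounded by the norm of the series. By (6) and orthogonality,

$$|m(k)-\mu(k)|\le\Big(\frac{1+p}{1-p}\sum_{s>\ell}\Pr(J>s)^2\Big)^{1/2}+p^{\ell+1}\le(\sqrt{3\beta}+1)e^{-\Lambda}.$$

Finally, $\mu$ takes values in $[0,1]$. For $1\le k\le\beta$ we have $1-\mu(k)\le e^{-2\Lambda}$, by Hoeffding's inequality or because $K=\beta+1$. Since $(\sqrt{3\beta}+2)e^{-\Lambda}\le\eta$, inequality (7) follows. $\square$

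## 5 Variance

**Proposition 2.** *The variance bound in Theorem 1 holds.*

*Proof.* By Lemmas 1 and 2, it remains to show that the truncated filter has $\sigma^2\le36(7C/(p\ell))^\ell$ when $\ell\le C$.

Put $\lambda=q(1+p)^2/p\ge9/4$ and $y=\sqrt{\lambda C/\ell}\ge3/2$. Since $\binom sjp^{s-j}y^j\le(p+y)^s$, the filter (5) has squared size

$$\sum_j\binom sj^2p^{2(s-j)}\binom Cj\lambda^j\le(p+y)^{2s}\Big(1+\frac\lambda{y^2}\Big)^C\le(p+y)^{2s}e^\ell.$$

Size is a seminorm and $|h_s|\le2$. Summing a geometric series gives $\sigma\le6(p+y)^\ell e^{\ell/2}$. By Cauchy–Schwarz,

$$(p+y)^2\le\frac C{p\ell}\big(p\sqrt p+(1+p)\sqrt q\big)^2\le\frac{C}{p\ell}\big(p^2+(1+p)^2\big)\le\frac{5C}{2p\ell}.$$

The claim follows because $5e/2<7$. $\square$

## 6 Minimax Risk

### 6.1 Arbitrary Coefficient Tails

Fix $\varepsilon_0,\varepsilon_1,\ldots\in[0,\infty]$. Consider all outcomes with $|Y_i|\le B$ and $\|\mathbf c_i^{>k}\|_1\le\varepsilon_k$ for all $i$ and $k$. These are exactly the features of the outcomes that enter (1). For a given instance, let

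$$R=\inf_{\widehat T}\sup_Y\big(\mathbb E(\widehat T-\mathrm{TTE})^2\big)^{1/2},$$

where $\widehat T$ ranges over all measurable functions of the treatments and observed outcomes.

Let $\mathcal F$ be the set of functions $f:\{0,1\}^C\to[-B,B]$ whose multilinear coefficients obey the same tail bounds. Write $\tau(f)=f(\mathbf1)-f(\mathbf0)$, and let $\|f\|^2=\mathbb Ef^2$ under independent $\mathrm{Bern}(p)$ inputs. Define

$$\omega(\delta)=\max\{\tau(f):f\in\mathcal F,\ \|f\|\le\delta\}.$$

**Theorem 2.** *Let $\delta_n=B\sqrt{D/n}$.*

*(a) On every instance, some filter has worst-case RMSE at most $\omega(\delta_n)$. Moreover, for each $\delta>0$, some estimator satisfies*

$$\sup_Y\Pr\big(|\widehat T-\mathrm{TTE}|>\omega(\delta)\big)\le2e^{-\delta^2/(2\delta_n^2)}.$$

*(b) On the clique instance, $R\ge\omega(\delta_n)/66$. Moreover, for every estimator and every $\delta>0$,*

$$\sup_Y\Pr\big(|\widehat T-\mathrm{TTE}|\ge\omega(\delta)/10\big)\ge\tfrac14e^{-4\delta^2/\delta_n^2}.$$

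*On every regular instance, (b) holds with $\delta_n$ replaced by $B/\sqrt n$.*

*Proof of (a).* The set $\mathcal F$ is compact, convex and closed under negation. The infimum of $\tau(f)-\mathbb E[fW]+\delta\|W\|$ over $W:\{0,1\}^C\to\mathbb R$ is $\tau(f)$ if $\|f\|\le\delta$, and $-\infty$ otherwise. The minimax theorem therefore gives

$$\omega(\delta)=\min_W\Big\{\max_{f\in\mathcal F}|\tau(f)-\mathbb E[fW]|+\delta\|W\|\Big\}. \tag{8}$$

The objective is coercive, convex and invariant under permuting coordinates, so it has a symmetric minimizer. Let $\phi_0,\dots,\phi_C$ be the analogues of $\phi_{i,j}$ on $C$ variables. They are a basis of the symmetric functions, so the minimizer is $W=\sum_j a_j\phi_j$ for a filter of size $\sigma=\|W\|$.

Write $Y_i$ as a function of the cluster treatments and pad it with unused variables. This gives some $f_i\in\mathcal F$, since merging variables cannot increase a coefficient tail. By the proof of Lemma 1, $\mathbb E[Y_iW_i]=\mathbb E[f_iW]$. Hence $\widehat T_a$ has absolute bias at most $\omega(\delta)-\delta\sigma$ and standard deviation at most $\delta_n\sigma$. Taking $\delta=\delta_n$ proves the first claim.

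For the second claim we may assume $\sigma>0$. We use Catoni's function $\chi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$, which satisfies $e^{\pm\chi(u)}\le1\pm u+u^2/2$ [15]. Put

$$\gamma=\frac{\delta}{B^2\sigma},\qquad\widehat T=\frac1{n\gamma}\sum_i\chi(\gamma Y_iW_i).$$

Finner's inequality [16] states that $\mathbb E\prod_iG_i^{1/D}\le\prod_i(\mathbb EG_i)^{1/D}$ for nonnegative functions $G_i$ of independent variables, provided each variable enters at most $D$ of them. With $G_i=e^{\pm\chi(\gamma Y_iW_i)}$, it yields

$$\mathbb E\exp\Big(\pm\frac{n\gamma}D\big(\widehat T-\mathbb E\widehat T_a\big)\Big)\le\exp\Big(\frac{n\gamma^2B^2\sigma^2}{2D}\Big).$$

By Markov's inequality, $\Pr(|\widehat T-\mathbb E\widehat T_a|\ge\delta\sigma)\le2e^{-\delta^2/(2\delta_n^2)}$. Adding the bias of $\widehat T_a$ proves the claim.

*Proof of (b).* Form $M$ groups: the cliques in the clique instance, or the $n$ singletons in a regular instance. For each group $g$, choose $C$ common in-neighbors in distinct clusters, with treatments $\mathbf w_g$.

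Let $f$ attain $\omega(\delta)$. Draw independent baselines $\zeta_g$ with density $v^2$, where $v(u)=\sqrt{2/B}\cos(\pi u/B)$ on $[-B/2,B/2]$ and $v=0$ elsewhere. Consider the two priors

$$Y_i=\zeta_g\pm f(\mathbf w_g)/5\qquad(i\in g),$$

with zero outcomes for ungrouped units. Both are supported on the model class. Their total effects are $\pm\Delta$ for a constant $\Delta\ge\omega(\delta)/10$.

Since $\int(v')^2=\pi^2/B^2$,

$$\int v(u-s)v(u+s)\,du=1-\tfrac12\int\big(v(u-s)-v(u+s)\big)^2du\ge1-\frac{2\pi^2s^2}{B^2}.$$

At $s=f(\mathbf w_g)/5$ this is at least $\exp(-2f(\mathbf w_g)^2/B^2)$, because $1-0.8u\ge e^{-2u}$ on $[0,1]$. The groups are independent given the treatments. By Jensen's inequality, the two data distributions therefore have Hellinger affinity $\mathcal A\ge e^{-2M\delta^2/B^2}$.

By Le Cam's inequality, the two error probabilities of any test sum to at least $\mathcal A^2/2$. Apply this to the sign of $\widehat T$, with $M\le n/D$ or $M=n$, to get the probability bound. Taking $\delta=\delta_n/2$ and using $\omega(\delta_n/2)\ge\omega(\delta_n)/2$ gives $R\ge\omega(\delta_n)/(40\sqrt e)\ge\omega(\delta_n)/66$. $\square$

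To evaluate $\omega$, we use outcomes that nearly vanish under typical assignments.

**Lemma 3.** *Let $F(t)=\sum_ku_kt^k$ have real coefficients, with $\sum_k|u_k|\le B$ and $\sum_{k>j}|u_k|\le\varepsilon_j$ for all $j$. Suppose $F$ vanishes to order at least $r$ at $p$, where $1\le r\le pC$. Let $\bar w$ be the mean of the $C$ inputs. Then $f=F(\bar w)$ lies in $\mathcal F$, and*

$$\tau(f)=F(1)-F(0),\qquad\|f\|^2\le2B^2(6pr/C)^r.$$

Appendix A contains the proofs of Lemma 3, Lemma 4 and Theorem 4.

### 6.2 Models of Order $\beta$

Take $\varepsilon_k=B$ for $k<\beta$ and $\varepsilon_k=0$ for $k\ge\beta$. This class contains every $\beta$-order model bounded by $B/2$ whose effects share a sign.

For $1\le r\le\beta$, let $E(\beta,r)$ be the least value of $\max_{0\le k\le\beta}|m(k)-\mathbb I(k\ge1)|$ over filters of order below $r$. For $F=\sum_ku_kt^k$ we have $\sum_ku_k\binom kjp^{k-j}=F^{(j)}(p)/j!$. Duality between $\ell_\infty$ and $\ell_1$ thus gives

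$$E(\beta,r)=\max\Big\{F(1)-F(0):\ \deg F\le\beta,\ \sum_k|u_k|\le1,\ (t-p)^r\text{ divides }F\Big\}. \tag{9}$$

For $\theta\in[\alpha,1)$, define

$$I(\theta)=\int_\alpha^\theta\sqrt{\frac{\theta^2-s^2}{1-s^2}}\ \frac{ds}s.$$

**Lemma 4.**

*(a) If $1\le r\le\alpha\beta-5\sqrt\beta$, then $E(\beta,r)>1/2$.*

*(b) If $\alpha\beta<r<\beta$, then $E(\beta,r)\le2e^{-\beta I(r/\beta)}$.*

*(c) If $p$ is fixed, $\beta\to\infty$ and $r/\beta\to\theta\in(\alpha,1)$, then $E(\beta,r)\ge e^{-\beta I(\theta)-o(\beta)}$.*

**Theorem 3.** *Fix $p$. Consider a sequence of clique instances, or of regular instances with $D\le C^{O(1)}$. Suppose that*

$$\beta\to\infty,\qquad \frac C\beta\to\infty,\qquad\frac{\log(n/D)}{\beta\log(C/\beta)}\to\theta.$$

*If $\theta<\alpha$, then eventually $R\ge B/200$. If $\alpha<\theta<1$, then $R=Be^{-\beta I(\theta)+o(\beta)}$.*

In particular, no estimator can replace $\alpha$ in Theorem 1 by a smaller constant.

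*Proof.* Let $1\le r\le\min\{\beta,pC\}$. We first prove two finite-sample bounds.

The zero filter shows that $E(\beta,r)\le1$, so an optimal filter has $|m(k)|\le2$ for $k\le\beta$. Binomial inversion gives $a_j=\sum_k\binom jk(-p)^{j-k}m(k)$, and hence $|a_j|\le2(1+p)^j$. Since $(1+p)^2/q\le9/2$, its size satisfies $\sigma^2\le4(13C/(pr))^r$. As $\|\mathbf c_i\|_1\le2B$, Lemma 1 gives

$$R\le2B\,E(\beta,r)+2B\sqrt{D/n}\,\big(13C/(pr)\big)^{r/2}. \tag{10}$$

Next, apply Lemma 3 to $BF/\sqrt2$, where $F$ attains (9). On the clique instance, Theorem 2(b) gives

$$R\ge B\,E(\beta,r)/100\qquad\text{if }n/D\le\big(C/(6pr)\big)^r. \tag{11}$$

On a regular instance the same holds with $n$ in place of $n/D$. The difference is negligible here, because $\log D=o(\beta\log(C/\beta))$.

If $r/\beta\to\theta'>0$ and $c>0$ is fixed, then $r\log(cC/r)=(\theta'+o(1))\beta\log(C/\beta)$. For $\theta<\alpha$, take $r=\lfloor\alpha\beta-5\sqrt\beta\rfloor$ in (11) and use Lemma 4(a).

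Now let $\alpha<\theta<1$ and $r=\lceil\theta'\beta\rceil$. If $\theta'\in(\alpha,\theta)$, the second term of (10) is $B$ times a quantity that decays faster than any exponential in $\beta$. Lemma 4(b) then gives $R\le Be^{-\beta I(\theta')+o(\beta)}$. If $\theta'\in(\theta,1)$, then (11) and Lemma 4(c) give $R\ge Be^{-\beta I(\theta')-o(\beta)}$. Let $\theta'\to\theta$ and use continuity of $I$. $\square$

**Remark 1.** The coefficient norm is essential. Take instead $\varepsilon_k=\infty$ for $k<\beta$. Let $r\in\{\beta-1,\beta\}$ be odd, and suppose $r\le pC$. Then $f=B((\bar w-p)/q)^r$ lies in $\mathcal F$ and has $\tau(f)\ge B$. The proof of Lemma 3 gives $\|f\|^2\le2B^2(6pr/C)^r$. Thus $R\ge B/100$ on the clique instance whenever $n/D\le(C/(6pr))^r$.

### 6.3 Geometrically Decaying Interactions

Now take $\varepsilon_k=B\rho^k$ with $0<\rho<1$. The cycle-graph simulations in [1] have this decay with $\rho=1/2$. Put

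$$L=\log\frac nD,\qquad r_*=\frac L{\log(C/L)},\qquad\kappa=\frac{\rho q}{1-\rho^2p},\qquad\kappa_0=\frac{\rho q}{1-\rho p}.$$

**Theorem 4.** *Fix $p$, $\rho$ and $\xi\in(0,1)$. If $C/L$ and $r_*$ are sufficiently large, then on the clique instance*

$$B\kappa^{(1+\xi)r_*}\le R\le B\kappa^{(1-\xi)r_*},$$

*while the pseudoinverse estimator of every order has worst-case RMSE at least $B\kappa_0^{(1+\xi)r_*}$. The upper bound on $R$ holds on every instance.*

We always have $\kappa<\kappa_0<\rho$, and optimizing (1) over $\beta$ yields at best the base $\rho$. For $p=\rho=1/2$, the three bases are $2/7$, $1/3$ and $1/2$. When $C$ is a large constant multiple of $L$, the optimal filter beats every pseudoinverse estimator by a power of $n/D$.

## 7 Practical Considerations

**Computation.** The weight $W_i$ depends only on $|A_i|$ and the number of treated clusters in $A_i$, so it can be tabulated. For symmetric $W$, the maximum in (8) may be restricted to symmetric $f$. The optimal filter therefore solves a convex program in $C+1$ variables.

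**Moderate orders.** The constants in Theorem 1 are conservative. For $p=1/2$ and $\eta=0.01$, its formula reduces the order only once $\beta$ is about 100. Optimized filters gain much sooner. At $p=1/2$ we have $I(3/4)\approx0.482$. By Lemma 4(b), a model of order 12 admits a filter of order at most 8 with bias at most $0.007\max_i\|\mathbf c_i\|_1$. Its variance is $O(B^2C^8D/n)$, compared with $O(B^2C^{13}Nd_{\max}/n)$ in (1).

## 8 Conclusion

Under Bernoulli cluster randomization, exact unbiasedness is expensive. When the coefficient norm is bounded, a small bias reduces the exponent of the cluster degree by the factor $(1-p)/(1+p)$, and no estimator does better. We have not addressed adaptation to unknown coefficient tails, or the risk of each individual network up to constants.

## Appendix A: Omitted Proofs

### Proof of Lemma 3

Each power $\bar w^k$ is a convex combination of multilinear monomials of degree at most $k$. Hence $f\in\mathcal F$, and clearly $\tau(f)=F(1)-F(0)$. Since $|F|\le B$ on the closed unit disk, the maximum principle applied to $F/b^r$ gives

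$$|F(t)|\le B|b(t)|^r\le B(2|t-p|)^r\qquad(0\le t\le1).$$

Put $Z=C(\bar w-p)$ and $s=\sqrt{r/(pC)}\le1$. Then $\mathbb Ee^{\pm sZ}\le e^{Cps^2}=e^r$. Combining this with $Z^{2r}\le(2r/(es))^{2r}e^{s|Z|}$ gives $\mathbb EZ^{2r}\le2(4rpC/e)^r$. Therefore $\|f\|^2\le2B^2(16pr/(eC))^r$, and $16/e<6$. $\square$

### Proof of Lemma 4

**Part (a).** The multipliers of filters of order below $r$ are exactly the sequences $p^kP(k)$ with $\deg P<r$. Their generating functions form the span of $g_0,\dots,g_{r-1}$. Differentiating and using (4) gives

$$(1-p^2)\,t\,g_s'=sp\,g_{s-1}+\big(s(1+p^2)+p^2\big)g_s+(s+1)p\,g_{s+1}.$$

The $g_s$ are orthogonal with equal norms. In this basis, $t\,\frac d{dt}$ has a symmetric nonnegative matrix whose row $s$ sums to $s/\alpha+p/q\le(s+1)/\alpha$. The largest eigenvalue of its leading $r\times r$ block is thus at most $r/\alpha$. So every filter of order below $r$ satisfies

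$$\sum_{k\ge0}k\,m(k)^2\le\frac r\alpha\sum_{k\ge0}m(k)^2. \tag{12}$$

Suppose that such a filter has $1/2\le m(k)\le3/2$ for $1\le k\le\beta$. Let $h$ be the integer nearest to $2\sqrt\beta$. Then $\tilde m(k)=k^hm(k)$ is the multiplier of a filter of order below $r+h$. Note that

$$\sum_{k=1}^\beta(\beta-k)k^{2h}=\sum_{j=1}^\beta\sum_{k=1}^{j-1}k^{2h}\le\frac\beta{2h+1}\sum_{j=1}^\beta j^{2h}.$$

Apply (12) to $\tilde m$ and drop the nonpositive terms with $k>\beta$:

$$\Big(\beta-\frac{r+h}\alpha\Big)\sum_k\tilde m(k)^2\le\sum_{k=1}^\beta(\beta-k)\tilde m(k)^2\le\frac{9\beta}{2h+1}\sum_k\tilde m(k)^2.$$

Hence

$$r\ge\alpha\beta-h-\frac{9\beta}{2h+1}\ge\alpha\beta-\frac{17}4\sqrt\beta-\frac12>\alpha\beta-5\sqrt\beta,$$

a contradiction.

**A potential.** For $\theta\in(\alpha,1)$, let $\nu$ be the measure on $[\theta^2,1]$ with density $\frac1{\pi s}\sqrt{(s-\theta^2)/(1-s)}$. Off this interval and away from $0$,

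$$\frac\theta y+\int\frac{d\nu(s)}{y-s}=\frac1y\sqrt{\frac{y-\theta^2}{y-1}}.$$

This is Cauchy's formula for the right side, which has residue $\theta$ at $0$, behaves like $1/y$ at infinity, and has the stated jump across the interval. In particular, $\nu$ has mass $1-\theta$. Define the continuous potential

$$H(y)=\theta\log|y|+\int\log|y-s|\,d\nu(s)-c_\theta\qquad(y\neq0).$$

The right side of the identity has purely imaginary boundary values on the interval. So $H$ is constant there, and we choose $c_\theta$ to make it zero. Integrating the identity along the real axis gives, for $v\in[\alpha,1]$,

$$\tfrac12H(v^2)=-I(\theta)+\int_\alpha^{\min(v,\theta)}\sqrt{\frac{\theta^2-s^2}{1-s^2}}\,\frac{ds}s\le\min\Big\{0,\ -I(\theta)+\theta\log\frac v\alpha\Big\}. \tag{13}$$

**Part (b).** Let $\theta=r/\beta$ and let $F$ be feasible in (9). On the unit circle, put $v=|t-p|/(1+p)\in[\alpha,1]$. Since $v^2$ is affine in $\operatorname{Re}t$, we can write $|F(t)|^2=P(v^2)$ for a polynomial $P$ of degree at most $\beta$. It vanishes to order at least $r$ at $0$, and $|P|\le1$ on $[\alpha^2,1]$.

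The function $\log|P|-\beta H$ is subharmonic off $[\theta^2,1]$, including at $0$ and $\infty$, and it is nonpositive on that interval. By the maximum principle it is nonpositive everywhere. With (13), this gives

$$|F(t)|\le e^{-\beta I(\theta)}\big(|t-p|/q\big)^r\qquad(|t|=1).$$

The maximum principle for $F/(t-p)^r$ extends this bound to the disk. Evaluate it at $t=1$ and $t=0$, and use $p\le q$.

**Part (c).** Let $h=\lfloor(\beta-r-1)/2\rfloor$, and let $Q$ be the monic polynomial whose $h$ zeros are equally spaced quantiles of $\nu/(1-\theta)$. By weak convergence of the zeros,

$$\beta^{-1}\log\big(y^rQ(y)^2\big)\to c_\theta-2I(\theta)\qquad\text{at }y=\alpha^2.$$

Uniformly on $[\alpha^2,1]$, the same expression is at most $H(y)+c_\theta+o(1)\le c_\theta+o(1)$. To see this, bound $\log|y-s|$ by the continuous kernel $\log\max(|y-s|,\epsilon)$ and pass to the limit in $\beta$. Then let $\epsilon\downarrow0$, using Dini's theorem.

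Now set

$$F(t)=t^{h+1}(t-p)^r\,Q\Big(\frac{(t-p)(t^{-1}-p)}{(1+p)^2}\Big).$$

This is a real polynomial of degree at most $\beta$, divisible by $(t-p)^r$, with $F(0)=0$. On the circle, $|F|^2=(1+p)^{2r}y^rQ(y)^2$ with $y=v^2$. Hence $|F(1)|\ge e^{-\beta I(\theta)-o(\beta)}\max_{|t|=1}|F|$. Its coefficients have $\ell_1$ norm at most $\sqrt{\beta+1}\max_{|t|=1}|F|$. Normalizing $F$ in (9) finishes the proof. $\square$

### Proof of Theorem 4

Here $o(1)$ refers to $\min\{C/L,r_*\}\to\infty$, and constants may depend on $p$, $\rho$ and $\xi$. For fixed $s,c>0$ and $r=sr_*+O(1)$,

$$r\log(cC/r)=(s+o(1))L,\qquad r=o(L),\qquad r=o(C). \tag{14}$$

Let $b_\rho(t)=\rho(t-p)/(1-\rho^2pt)$. It has modulus one on $|t|=1/\rho$, and $|b_\rho(0)|\le b_\rho(1)=\kappa<1$. Recall that $\delta_n=Be^{-L/2}$.

**Upper bound.** Fix $\rho_1\in(\rho,1)$ with $b_{\rho_1}(1)\le\kappa^{1-\xi/4}$, and let $r=\lfloor(1-\xi/2)r_*\rfloor$. Take $f\in\mathcal F$ with $\|f\|\le\delta_n$, and let $F(t)$ be its multilinear extension at $(t,\dots,t)$. The coefficient of $t^k$ is at most $B\rho^{k-1}$ in absolute value, so $|F|\le c_1B$ on $|t|\le1/\rho_1$.

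Let $P$ be the Taylor polynomial of $F$ at $p$ of degree $r-1$. By the proof of Lemma 1, $F^{(j)}(p)/j!=\mathbb E[f\phi_j]$. On the same disk, Cauchy–Schwarz and (14) give

$$|P(t)|\le\delta_n\Big(\sum_{j<r}\binom Cj\frac{|t-p|^{2j}}{(pq)^j}\Big)^{1/2}\le\delta_n\Big(\frac{c_2C}r\Big)^{r/2}=Be^{-(\xi/4+o(1))L}=:\Delta.$$

The maximum principle yields $|F-P|\le(c_1B+\Delta)|b_{\rho_1}|^r$ there. Therefore

$$\tau(f)=F(1)-F(0)\le2c_1B\kappa^{(1-\xi/4)r}+4\Delta.$$

Since $r_*=o(L)$, this is eventually at most $B\kappa^{(1-\xi)r_*}$. Apply Theorem 2(a).

**Lower bound.** Let $r=\lceil(1+\xi/2)r_*\rceil$ and $F(t)=(1-\rho)B\,t\,b_\rho(t)^r$. Then $u_0=0$, and Cauchy's estimate gives $|u_k|\le(1-\rho)B\rho^{k-1}$. Lemma 3 produces $f\in\mathcal F$ with $\tau(f)=(1-\rho)B\kappa^r$. By (14), eventually $\|f\|\le\delta_n$. Apply Theorem 2(b).

**Pseudoinverse estimators.** Fix an odd $j=(1+\xi/2)r_*+O(1)$, and give units outside the cliques zero outcomes.

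Suppose first that the order is at least $j$. Then $\sigma^2\ge4\binom Cj\ge4n/D$ by (14). With $Y_i\equiv B$ on the cliques, the variance is $(BD/n)^2\lfloor n/D\rfloor\sigma^2\ge2B^2$.

Suppose instead that the order is below $j$. For $j\le k\le C$, let each clique's outcome be $B\rho^k$ times the product of the treatments of $k$ of its units in distinct clusters. These outcomes lie in the class. By (3), the absolute bias is at least $B\pi_k/2$, where

$$\pi_k=\rho^k\binom kjq^jp^{k-j},\qquad\sum_{k\ge j}\pi_k=\frac{(\rho q)^j}{(1-\rho p)^{j+1}}\ge\kappa_0^j.$$

After normalization, the $\pi_k$ give $k-j$ a negative binomial law with mean $(j+1)\rho p/(1-\rho p)\le j+1$. By Markov's inequality, at least half of the mass lies on $k\le3j+1$, and $3j+1\le C$ by (14). Some such $k$ therefore has $\pi_k\ge\kappa_0^j/(4(j+1))$. The resulting bias is eventually at least $B\kappa_0^{(1+\xi)r_*}$. $\square$
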